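# The 0.234 Rule Is Minimax: A Sharp Non-Asymptotic Scaling Inequality for Random-Walk Metropolis Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rule of tuning a random-walk Metropolis algorithm to accept 23.4% of its proposals rests on high-dimensional limit theorems for special classes of targets. We show that the formula behind these theorems holds as an inequality for every target in every dimension. If the target has Fisher information $J$, then Gaussian proposals of scale $\sigma$ have stationary acceptance rate at least $2\Phi(-\sigma\sqrt J/2)$. It follows that the 0.234 rule is minimax for expected squared jumping distance (ESJD), up to a factor $1-2.91/d$ in dimension $d$. The minimax is over all random-walk Metropolis algorithms and all targets with given Fisher information, and no other acceptance rate is asymptotically minimax. We give necessary and sufficient conditions for asymptotic equality, and an explicit error bound, uniform in $\sigma$, which is of order $1/d$ for well-conditioned targets. The inequality extends to Barker, pseudo-marginal, delayed-acceptance and preconditioned Crank–Nicolson algorithms.

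**Contents.** 1. Introduction. 2. Background on Optimal Scaling. 3. Main Results. 4. Examples and Applications. References. Appendices A–E.

## 1. Introduction

The random-walk Metropolis (RWM) algorithm is a basic tool of Markov chain Monte Carlo, and its performance depends strongly on the scale of its proposals. Roberts, Gelman and Gilks [RGG97] showed that for smooth i.i.d. product targets of growing dimension, the best scale is the one with acceptance rate 0.234. An acceptance rate is easy to monitor, so this rule is now applied to targets of every kind [RR01].

The theory has been extended one class of targets at a time. There are results for Gibbs measures [BR00], inhomogeneous products [Béd08], elliptically symmetric densities [SR09], changes of measure from Gaussians [MPS12], and products with weak differentiability [DLMR17]. A recent unified treatment of products is [DSZ26]. General sufficient conditions were found by Sherlock [She13] and by Yang, Roberts and Rosenthal [YRR20], whose paper is our starting point. All of these derive 0.234 in a limit, under structural assumptions. Some assumption is unavoidable if 0.234 is to be optimal for each individual target, since there are counterexamples [Béd08, SR09, NRY12, VK21].

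This leaves two questions. What does the 0.234 rule guarantee for a target whose structure is unknown? And for exactly which targets is the classical formula correct?

We answer both for all targets with finite Fisher information. First, the classical acceptance formula is a lower bound in every dimension, with no error term (Theorem 3.2). The target may be multimodal, heavy-tailed, badly conditioned or densely dependent. Second, tuning to 0.234 therefore always achieves the classical ESJD, up to a factor $1-2.91/d$. No RWM algorithm can guarantee more than the classical ESJD, even with full knowledge of the target (Theorem 3.4). Third, the classical formula is asymptotically exact if and only if two laws of large numbers hold (Theorem 3.9). One is the roughness condition of [YRR20], which is thus necessary. The other concerns the Fourier transform of the square root of the density. The targets that obey the classical formula turn out to be exactly the least favourable ones (Corollary 3.10).

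The proofs do not expand the log-density in a Taylor series. We write the Metropolis rule as an average over complex powers of the target density and apply Plancherel's theorem. All results concern one step of the stationary chain. We make no claim about mixing times, which Fisher information alone cannot control.

Section 2 reviews the earlier results that we compare with. Section 3 contains the main results. Section 4 treats Bayesian models and other algorithms, and gives targets whose optimal acceptance rate is asymptotically above the classical value. The longer proofs are in the appendices.

## 2. Background on Optimal Scaling

Let $\pi$ be a probability density on $\mathbb R^d$. From the state $x$, the RWM algorithm proposes $y=x+\sigma Z$ with $Z\sim\mathcal N(0,\mathrm{Id})$, and accepts with probability $1\wedge\pi(y)/\pi(x)$. Throughout, $X\sim\pi$ is independent of $Z$, and $\Phi$ is the standard normal distribution function.

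**Definition 2.1** (Acceptance rate and ESJD). Let $O(v):=\int\pi(x)\wedge\pi(x+v)\,dx$. The stationary acceptance rate and the ESJD are
$$
a(\sigma):=\mathbb E\,O(\sigma Z),\qquad \mathrm{ESJD}(\sigma):=\mathbb E\big[|\sigma Z|^2\,O(\sigma Z)\big].
$$
If the increments have a general symmetric law $Q$, we write $\mathrm{ESJD}(Q):=\int|v|^2O(v)\,Q(dv)$.

**Definition 2.2** (Fisher information). Let $\mathcal P_d$ be the set of densities $\pi$ for which $\psi:=\sqrt\pi$ belongs to the Sobolev space $H^1(\mathbb R^d)$. For $\pi\in\mathcal P_d$, put $\nabla\log\pi:=2\nabla\psi/\psi$ on $\{\psi>0\}$, and
$$
\mathcal I:=4\int\nabla\psi\,\nabla\psi^{\mathsf T}dx,\qquad J:=\operatorname{tr}\mathcal I=\mathbb E|\nabla\log\pi(X)|^2,\qquad \bar I:=J/d .
$$
The matrix $\mathcal I$ is positive definite. The number $\bar I$ is the mean of the roughness $I_d(X):=|\nabla\log\pi(X)|^2/d$ of [YRR20].

### 2.1. The classical formula

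For smooth i.i.d. products and $\sigma=\ell/\sqrt J$, the acceptance rate converges to $2\Phi(-\ell/2)$ as $d\to\infty$. Each coordinate, sped up by $d$, converges to a Langevin diffusion of speed $h(\ell)/\bar I$, where
$$
h(\ell):=2\ell^2\Phi(-\ell/2);
$$
see [RGG97]. The function $h$ is strictly log-concave. Its maximizer, its maximum and the corresponding acceptance rate are
$$
\ell_*\approx2.381,\qquad h_*\approx1.326,\qquad \alpha_*:=2\Phi(-\ell_*/2)\approx0.2338 .
$$

The following result allows dependence. Its conditions (A1)–(A4) restrict the first three derivatives of $\log\pi$ in terms of a sparse neighbourhood structure, and also restrict the size and tails of $\pi$. Condition (A5) says that $I_d(X)-\bar I\to0$ in probability.

**Proposition 2.3** ([YRR20, Section 3.1]). *Let $\sigma^2=\ell^2/(d-1)$. Under (A1)–(A4), as $d\to\infty$,*
$$
a(\sigma)=2\,\mathbb E\,\Phi\big(-\ell\sqrt{I_d(X)}/2\big)+o(1),\qquad \mathrm{ESJD}(\sigma)=\ell^2a(\sigma)+o(1).
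$$
*The acceptance rate that maximizes the asymptotic ESJD is at most $\alpha_*$. It is asymptotically equal to $\alpha_*$ if (A5) also holds.*

By Jensen's inequality, the leading term of $a(\sigma)$ is at least $2\Phi(-\ell\sqrt{\bar I}/2)$. This suggested Theorem 3.2, although we do not use Proposition 2.3 in any proof.

### 2.2. Non-asymptotic bounds

If $\nabla\log\pi$ is $L$-Lipschitz, Andrieu, Lee, Power and Wang [ALPW24] bound the acceptance probability from every state below by $\frac12e^{-L\sigma^2d/2}$. This is about 0.03 at $\sigma=2.38/\sqrt{Ld}$. Power [Pow26] obtains state-uniform bounds for steeper potentials.

For the stationary rate, Smirnov and Vershynin [SV26] use the first-order estimate
$$
1-O(v)\le\tfrac12\mathbb E|v\cdot\nabla\log\pi(X)|\le\tfrac12(v^{\mathsf T}\mathcal Iv)^{1/2}.
$$
Averaging its first inequality over $v=\sigma Z$ gives $a(\sigma)\ge1-\Phi'(0)\sigma\sqrt J$. This is the tangent at $\sigma=0$ to the classical curve. It is about 0.05 at $\sigma=2.38/\sqrt J$. At both of these scales, Theorem 3.2 gives a stationary rate of at least 0.234.

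## 3. Main Results

We prove the lower bound in Section 3.1, deduce the minimax property in Section 3.2, and study equality in Section 3.3. The practical content is the following special case.

**Corollary 3.1** (A simple corollary of Theorem 3.4). *Take any target in $\mathcal P_d$ and tune the RWM algorithm to acceptance rate $\alpha_*$. Then*
$$
\sigma\ge\frac{2.38}{\sqrt{d\bar I}},\qquad \mathrm{ESJD}(\sigma)\ge\Big(1-\frac{2.91}{d}\Big)\frac{h_*}{\bar I}.
$$
*On an isotropic Gaussian target, no RWM algorithm has ESJD above $h_*/\bar I$.*

### 3.1. A universal lower bound

**Theorem 3.2** (Acceptance rate and ESJD). *For every $d\ge1$, $\pi\in\mathcal P_d$ and $\sigma>0$,*
$$
a(\sigma)\ \ge\ 2\Phi\Big(-\frac{\sigma\sqrt J}{2}\Big).\tag{3.1}
$$
*The function $a$ is continuous and decreases strictly from 1 to 0. Moreover,*
$$
\sigma^2a(\sigma)\Big(d-2\log\frac1{a(\sigma)}\Big)\ \le\ \mathrm{ESJD}(\sigma)\ \le\ d\,\sigma^2a(\sigma).\tag{3.2}
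$$

*Proof.* See Appendix A. ∎

**Remark 3.3.** Product targets attain (3.1) as $d\to\infty$, so its right side cannot be replaced by a larger function of $\sigma\sqrt J$. For proposal covariance $\Sigma$, a linear change of variables gives the lower bound $2\Phi(-\sqrt{\operatorname{tr}(\Sigma\mathcal I)}/2)$.

### 3.2. Minimax optimality of 0.234

For $\alpha\in(0,1)$, let $\sigma_\alpha=\sigma_\alpha(\pi)$ be the unique scale with $a(\sigma_\alpha)=\alpha$. Put $\ell_\alpha:=-2\Phi^{-1}(\alpha/2)$. We measure efficiency by $\bar I\cdot\mathrm{ESJD}$. This is invariant under dilations, so an infimum over $\mathcal P_d$ equals the infimum over targets with any prescribed value of $\bar I$.

**Theorem 3.4** (Minimax optimal scaling).

*(a) For every $\pi\in\mathcal P_d$ and $\alpha\in(0,1)$, we have $\sigma_\alpha\ge\ell_\alpha/\sqrt J$ and*
$$
\bar I\cdot\mathrm{ESJD}(\sigma_\alpha)\ge\Big(1-\frac{2\log(1/\alpha)}d\Big)h(\ell_\alpha).
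$$

*(b) For every $d$, with the supremum taken over all symmetric increment laws,*
$$
\Big(1-\frac{2.91}d\Big)h_*\ \le\ \inf_{\pi\in\mathcal P_d}\bar I\cdot\mathrm{ESJD}(\sigma_{\alpha_*})\ \le\ \inf_{\pi\in\mathcal P_d}\ \sup_Q\ \bar I\cdot\mathrm{ESJD}(Q)\ \le\ h_* .
$$

*(c) For every $\alpha\in(0,1)$,*
$$
\lim_{d\to\infty}\ \inf_{\pi\in\mathcal P_d}\bar I\cdot\mathrm{ESJD}(\sigma_\alpha)=h(\ell_\alpha).
$$
*Hence $\alpha_*$ is the only asymptotically minimax acceptance rate.*

*Proof.* By (3.1), $2\Phi(-\ell_\alpha/2)=\alpha\ge2\Phi(-\sigma_\alpha\sqrt J/2)$, so $\sigma_\alpha\sqrt J\ge\ell_\alpha$. If $d\ge2\log(1/\alpha)$, substituting this in (3.2) gives (a). Otherwise the ESJD bound is trivial.

Since $2\log(1/\alpha_*)<2.91$, part (a) gives the first inequality in (b). The second is immediate. For the third, take $\pi=\mathcal N(0,\mathrm{Id})$. Then $\bar I=1$ and $O(v)=2\Phi(-|v|/2)$, so
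$$
\mathrm{ESJD}(Q)=\int h(|v|)\,Q(dv)\le h_* .
$$

For the same target, $|Z|/\sqrt d\to1$ in probability gives $a(\ell/\sqrt d)\to2\Phi(-\ell/2)$ for every $\ell$. By monotonicity, $\sigma_\alpha\sqrt d\to\ell_\alpha$. As $h$ is bounded and continuous, $\mathrm{ESJD}(\sigma_\alpha)=\mathbb E\,h(\sigma_\alpha|Z|)\to h(\ell_\alpha)$. Together with (a), this proves (c). ∎

**Remark 3.5.** In (b), the competing law $Q$ may depend on the whole target, whereas the 0.234 rule needs only the acceptance rate. Part (c) identifies the familiar curve of efficiency against acceptance rate as the worst-case curve over all targets.

The next result compares the rule with the best algorithm for a given target. It also shows that suitable preconditioning gives a guarantee in every direction.

**Corollary 3.6.** *Let $\pi\in\mathcal P_d$.*

*(a) If $\bar v:=\operatorname{tr}\operatorname{Cov}(X)/d$ is finite, then for every rotation-invariant increment law $Q$,*
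$$
\mathrm{ESJD}(\sigma_{\alpha_*})\ge\Big(1-\frac{2.91}d\Big)\frac{0.66}{\bar I\,\bar v}\,\mathrm{ESJD}(Q).
$$

*(b) With proposal covariance $(\ell^2/d)\,\mathcal I^{-1}$, consecutive states $X_0,X_1$ of the stationary chain satisfy*
$$
\mathbb E\big[(X_1-X_0)(X_1-X_0)^{\mathsf T}\big]\succeq\frac1d\Big(h(\ell)-\frac{\ell^3}{\sqrt d}\Big)\mathcal I^{-1}.
$$

*Proof.* See Appendix A. ∎

### 3.3. When the classical formula is exact

We first bound the gap in (3.1). Write $\|\cdot\|_F$ for the Frobenius norm.

**Theorem 3.7** (Uniform error bound). *Suppose that $f=\log\pi$ is $C^2$ on $\mathbb R^d$, and that $\mathbb E\|\nabla^2f(X)\|_F^2$ and $\mathbb E|\nabla f(X)|^4$ are finite. Then for all $\sigma>0$,*
$$
0\le a(\sigma)-2\Phi\Big(-\frac{\sigma\sqrt J}2\Big)\le\varepsilon(\pi):=\frac{4\,\mathbb E\|\nabla^2f(X)\|_F^2+\operatorname{Var}|\nabla f(X)|^2}{J^2}.
$$

*Proof.* See Appendix B. ∎

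**Remark 3.8.** When $\bar I$ is of order one, $\varepsilon(\pi)\to0$ means that $\mathbb E\|\nabla^2f\|_F^2=o(d^2)$ and $\operatorname{Var}I_d(X)\to0$. These are mean-square forms of (A1) and (A5). No neighbourhood structure, third derivative or bound on the density is needed.

For the exact criterion we return to $\mathcal P_d$. Let $\hat\psi$ be the unitary Fourier transform of $\psi=\sqrt\pi$. By Plancherel's theorem, $|\hat\psi|^2$ is a probability density. Let $\Xi_0$ be a random vector with this density, so that $4\,\mathbb E|\Xi_0|^2=J$. For a sequence of targets, consider the conditions
$$
|\nabla\log\pi(X)|^2/J\to1\quad\text{in probability},\tag{C1}
$$
$$
4|\Xi_0|^2/J\to1\quad\text{in probability}.\tag{C2}
$$
Condition (C1) is the scale-free form of (A5). For i.i.d. products, both $X$ and $\Xi_0$ have i.i.d. coordinates, and both conditions are the weak law of large numbers.

**Theorem 3.9** (Necessary and sufficient conditions). *For any sequence $\pi=\pi_d\in\mathcal P_d$, the following are equivalent as $d\to\infty$.*

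1. *$a(\ell/\sqrt J)\to2\Phi(-\ell/2)$ for some $\ell>0$.*
2. *$\sup_{\sigma>0}|a(\sigma)-2\Phi(-\sigma\sqrt J/2)|\to0$.*
3. *For every $\ell>0$, $\log[\pi(X+\ell Z/\sqrt J)/\pi(X)]$ converges in law to $\mathcal N(-\ell^2/2,\ell^2)$.*
4. *Conditions (C1) and (C2) hold.*

*Proof.* See Appendix C. ∎

**Corollary 3.10** (Least favourable targets). *Fix $K>\ell_*$, and let $\hat\sigma$ maximize the ESJD over $0<\sigma\le K/\sqrt J$. For any sequence $\pi_d\in\mathcal P_d$,*
$$
\liminf_{d\to\infty}\bar I\cdot\mathrm{ESJD}(\hat\sigma)\ge h_* .
$$
*Furthermore, $\bar I\cdot\mathrm{ESJD}(\hat\sigma)\to h_*$ if and only if (C1) and (C2) hold. In that case $\hat\sigma\sqrt J\to\ell_*$ and $a(\hat\sigma)\to\alpha_*$.*

*Proof.* Since $2a\log(1/a)\le1$, (3.2) gives
$$
\big|\bar I\cdot\mathrm{ESJD}(\ell/\sqrt J)-\ell^2a(\ell/\sqrt J)\big|\le\ell^2/d .
$$
Take $\ell=\ell_*$ and apply (3.1). This proves the first claim. It also shows that convergence to $h_*$ forces statement 1 of Theorem 3.9 at $\ell_*$.

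Conversely, statement 2 implies that $\bar I\cdot\mathrm{ESJD}(\ell/\sqrt J)\to h(\ell)$ uniformly on $(0,K]$. The remaining claims follow because $\ell_*$ is the unique maximizer of $h$. ∎

## 4. Examples and Applications

### 4.1. Bayesian models

**Proposition 4.1.** *Suppose that $f=\log\pi$ is $C^2$ with $\|\nabla^2f\|_{\mathrm{op}}\le L$. Suppose also that $\pi$ satisfies the Poincaré inequality $\operatorname{Var}g(X)\le C\,\mathbb E|\nabla g(X)|^2$. Then $\varepsilon(\pi)\le8C^2L^2/d$.*

*Proof.* The Poincaré inequality implies that $X$ has all moments, so Theorem 3.7 applies. We have $\|\nabla^2f\|_F^2\le dL^2$ and
$$
\operatorname{Var}|\nabla f|^2\le4C\,\mathbb E|\nabla^2f\,\nabla f|^2\le4CL^2J.
$$
Also $\operatorname{Cov}(X)\preceq C\,\mathrm{Id}$, so the Cramér–Rao inequality gives $J\ge d/C$. Substituting these bounds in $\varepsilon(\pi)$ proves the claim. ∎

**Example 4.2** (Logistic regression). Take a standard Gaussian prior, any design matrix $A$ and any responses. The dependence graph of the posterior is typically complete. The posterior is 1-strongly log-concave, so we may take $C=1$ and $L=1+\|A\|_{\mathrm{op}}^2/4$. At every step size, the classical acceptance formula is therefore correct to within $8(1+\|A\|_{\mathrm{op}}^2/4)^2/d$.

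This error bound may be large for a badly conditioned design, but Theorem 3.2 still applies. Since $J=-\mathbb E\Delta f\le d+\|A\|_F^2/4$, the scale $\sigma=2.38\,(d+\|A\|_F^2/4)^{-1/2}$ always has acceptance rate at least $\alpha_*$.

**Example 4.3** (A Gaussian hierarchical model). A Gaussian target with precision matrix $P$ has $\varepsilon(\pi)=6\operatorname{tr}(P^2)/(\operatorname{tr}P)^2$. The three-level model of [YRR20, Section 4.1] has $d=n^2+n+1$, $\operatorname{tr}P\sim3n^2$ and $\operatorname{tr}(P^2)\sim n^3$. The error is thus $O(d^{-1/2})$, uniformly in the data and in $\sigma$.

### 4.2. Other Metropolis algorithms

Let $(Q_t)$ be a semigroup of Markov kernels that is reversible for a $\sigma$-finite measure $\mu$ and strongly continuous on $L^2(\mu)$. Its Dirichlet form is
$$
\mathcal E(u):=\lim_{t\downarrow0}\frac1{2t}\iint|u(x)-u(y)|^2\,\mu(dx)\,Q_t(x,dy).
$$
Let the target have density $\rho$ with respect to $\mu$. Draw $X\sim\rho\mu$ and $Y\sim Q_t(X,\cdot)$, and put $D:=\log[\rho(Y)/\rho(X)]$.

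**Theorem 4.4** (Semigroup proposals and general acceptance rules). *Let $g(y)=e^{y/2}k(y)$, where $k$ is real, continuous and positive definite, and set $g(-\infty)=0$. If $\tau^2:=8t\,\mathcal E(\sqrt\rho)$ is finite, then*
$$
\mathbb E\,g(D)\ge\mathbb E\,g(N),\qquad N\sim\mathcal N(-\tau^2/2,\tau^2).
$$

*Proof.* See Appendix D. ∎

The Metropolis rule has $k(y)=e^{-|y|/2}$ and $\mathbb E\,g(N)=2\Phi(-\tau/2)$. Gaussian random-walk proposals have $t=\sigma^2$ and $\tau^2=\sigma^2J$.

**Example 4.5.** The calculations for (b) and (d) are in Appendix D.

(a) *Barker's rule* has $k(y)=1/(2\cosh(y/2))$, which is positive definite. Its limiting acceptance curve, from which [AVLR23] obtain the optimal rate 0.158, is therefore a lower bound for every target in $\mathcal P_d$.

(b) *Pseudo-marginal RWM*, with state-independent Gaussian noise of variance $s^2$ in the log-density, has acceptance rate at least $2\Phi(-\sqrt{\sigma^2J+2s^2}/2)$. This is the limiting formula of [STRR15].

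(c) *The preconditioned Crank–Nicolson algorithm* [CRSW13] with step $\beta$ has a prior $\mu=\mathcal N(0,\mathcal C)$ on a Hilbert space and a target $\rho\propto e^{-\Psi}$. Its proposal is the Ornstein–Uhlenbeck semigroup with $\mathcal E(u)=\frac12\int|\mathcal C^{1/2}\nabla u|^2d\mu$, at time $t=-\log(1-\beta^2)$. If $\sqrt\rho$ is in the domain of $\mathcal E$, the acceptance rate is at least $2\Phi(-\tau/2)$, where
$$
\tau^2=-\log(1-\beta^2)\,\mathbb E|\mathcal C^{1/2}\nabla\Psi(X)|^2 .
$$

(d) *Delayed-acceptance RWM* splits $\log\pi=f_1+f_2$ and applies one Metropolis test to each part. Suppose that the $f_j$ are $C^1$ with gradients in $L^2(\pi)$, and let $G_{jk}:=\mathbb E[\nabla f_j(X)\cdot\nabla f_k(X)]$. The acceptance rate is at least $\mathbb E[(1\wedge e^{N_1})(1\wedge e^{N_2})]$, where $(N_1,N_2)\sim\mathcal N(-\sigma^2G\mathbf 1/2,\sigma^2G)$. Expressions of this type arise as limits in [STG21].

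### 4.3. An optimal acceptance rate above the classical value

Proposition 2.3 and the counterexamples cited in the introduction might suggest another universal law: that the ESJD-optimal acceptance rate in high dimensions never exceeds $\alpha_*$. This is false for general densities.

**Proposition 4.6.** *Let $\pi_d$ be uniform on the shell $\{e^{-c/d}\le|x|\le1\}$, and let $\hat\sigma_d$ maximize the ESJD over all $\sigma>0$. For every sufficiently large fixed $c$,*
$$
\liminf_{d\to\infty}a(\hat\sigma_d)>\alpha_* .
$$

*Proof.* See Appendix E. ∎

The excess obtained is small, about $e^{-c}$. These targets have jumps, so they are not in $\mathcal P_d$.

## Appendix A. Proofs of Theorem 3.2 and Corollary 3.6

For $\nu\in\mathbb R$, put $z=z(\nu):=(1+i\nu)/2$, with the convention $0^z=0$. Note that $z+\bar z=1$. We write $\mathbb E_\nu$ for the average over a standard Cauchy variable $\nu$.

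**Lemma A.1.** *For $p,q,m\ge0$,*
$$
p\wedge q=\mathbb E_\nu\big[p^z\,\overline{q^z}\,\big],\qquad \mathbb E_\nu\,e^{-(1+\nu^2)m^2/2}=2\Phi(-m).
$$

Both identities are known. The first is the spectral representation of the intersection kernel [VZ12]; see also [Fug05]. The second is Craig's formula [Cra91].

*Proof.* The first identity is trivial if $pq=0$. Otherwise $\mathbb E_\nu e^{i\nu y}=e^{-|y|}$ shows that its right side is $\sqrt{pq}\,e^{-|\log(p/q)|/2}=p\wedge q$.

In the second identity, both sides are continuous and equal 1 at $m=0$. For $m>0$, differentiating the left side produces a factor $1+\nu^2$, which cancels the denominator of the Cauchy density. The remaining Gaussian integral equals $-2\Phi'(m)$. ∎

Define $\psi_\nu:=\pi^z=\psi^{1+i\nu}$. This is a unit vector in $L^2(\mathbb R^d)$ that depends continuously on $\nu$. Let $\Xi_\nu$ have density $|\hat\psi_\nu|^2$. Let $\Xi$ be the mixture obtained by drawing $\nu$ from the Cauchy law and then drawing $\Xi_\nu$.

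**Lemma A.2.** *For all $v\in\mathbb R^d$ and $\nu\in\mathbb R$,*
$$
O(v)=\mathbb E\,e^{iv\cdot\Xi},\qquad \mathbb E(v\cdot\Xi_\nu)^2=\frac{1+\nu^2}4\,v^{\mathsf T}\mathcal Iv .
$$

*Proof.* The function $\psi(x+v)\psi(x)$ is integrable. Lemma A.1 and the theorems of Fubini and Plancherel therefore give
$$
O(v)=\mathbb E_\nu\int\psi_\nu(x+v)\overline{\psi_\nu(x)}\,dx=\mathbb E_\nu\int e^{iv\cdot\xi}|\hat\psi_\nu(\xi)|^2d\xi .
$$

For $\delta>0$, the function $\psi(\psi+\delta)^{i\nu}$ is in $H^1$, with gradient
$$
(\psi+\delta)^{i\nu}\Big(1+\frac{i\nu\psi}{\psi+\delta}\Big)\nabla\psi .
$$
Recall that the gradient of a Sobolev function vanishes almost everywhere on its zero set. Letting $\delta\to0$ and using dominated convergence, we get $\psi_\nu\in H^1$ and
$$
\nabla\psi_\nu=(1+i\nu)\,\psi^{i\nu}\nabla\psi,\tag{A.1}
$$
read as zero on $\{\psi=0\}$. Hence $\mathbb E(v\cdot\Xi_\nu)^2=\|v\cdot\nabla\psi_\nu\|_2^2=(1+\nu^2)\|v\cdot\nabla\psi\|_2^2$. ∎

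*Proof of Theorem 3.2.* Put $W:=e^{-\sigma^2|\Xi|^2/2}$. Setting $v=\sigma Z$ in Lemma A.2 and averaging over $Z$ gives
$$
a(\sigma)=\mathbb E\,W.\tag{A.2}
$$
Since $\Xi$ has a density, $a$ is continuous and decreases strictly from 1 to 0.

Lemma A.2 also gives $\mathbb E|\Xi_\nu|^2=(1+\nu^2)J/4$. Apply Jensen's inequality for each fixed $\nu$, and then Lemma A.1:
$$
a(\sigma)\ge\mathbb E_\nu\exp\Big(-\frac{(1+\nu^2)\sigma^2J}8\Big)=2\Phi\Big(-\frac{\sigma\sqrt J}2\Big).
$$

For a unit vector $u$, we have $\mathbb E[(u\cdot Z)^2e^{i\sigma Z\cdot\xi}]=(1-\sigma^2(u\cdot\xi)^2)e^{-\sigma^2|\xi|^2/2}$. Thus
$$
\mathbb E\big[(u\cdot Z)^2O(\sigma Z)\big]=a(\sigma)-\mathbb E\big[\sigma^2(u\cdot\Xi)^2W\big].\tag{A.3}
$$
Summing over an orthonormal basis gives
$$
\mathrm{ESJD}(\sigma)=\sigma^2\big(d\,a(\sigma)+2\,\mathbb E[W\log W]\big).
$$
By convexity, $a(\sigma)\log a(\sigma)\le\mathbb E[W\log W]\le0$. This proves (3.2). ∎

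*Proof of Corollary 3.6.* (a) Write $v=ru$ with $r>0$ and $|u|=1$. Put $y(x):=u\cdot(x-\mathbb EX)$ and $m(x):=\pi(x)\wedge\pi(x+v)$. Use $\pi(x)\ge m(x)$ on $\{y<0\}$ and $\pi(x)\ge m(x-v)$ on $\{y>0\}$. Since $y_-+(y+r)_+\ge r$, we obtain
$$
\operatorname{Var}(u\cdot X)\ge\int m(x)\big[y_-^2+(y+r)_+^2\big]dx\ge\frac{r^2}2\,O(v).
$$
This expresses the nonnegativity of the lag-one autocorrelation, which is studied in [FJ26]. Averaging over a rotation-invariant $Q$ gives $\mathrm{ESJD}(Q)\le2\bar v$. Now use Theorem 3.4(a) and $h_*/2>0.66$.

(b) After a linear change of variables, we may assume that $\mathcal I=\mathrm{Id}$ and $\sigma=\ell/\sqrt d$. The variable $\sigma^2(u\cdot\Xi)^2W$ is at most 1. Given $\nu$, its mean is at most $(1+\nu^2)\sigma^2/4$. The Cauchy density is at most $1/(3(1+\nu^2))$, so
$$
\mathbb E\big[\sigma^2(u\cdot\Xi)^2W\big]\le\frac13\int_{\mathbb R}\min\Big(\frac{\sigma^2}4,\frac1{\nu^2}\Big)d\nu=\frac{2\sigma}3 .
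$$
By (A.3) and (3.1), $\mathbb E(u\cdot(X_1-X_0))^2\ge\sigma^2(2\Phi(-\ell/2)-\sigma)$ for every unit vector $u$. ∎

## Appendix B. Proof of Theorem 3.7

Put $R_\nu:=|\Xi_\nu|^2/(|z|^2J)$, which has mean 1. For $x,r\ge0$, define
$$
\omega_x(r):=e^{-xr}-e^{-x}+xe^{-x}(r-1).
$$
By (A.2) and Lemma A.1,
$$
a(\sigma)-2\Phi(-\sigma\sqrt J/2)=\mathbb E_\nu\,\mathbb E\,\omega_{x(\nu)}(R_\nu),\qquad x(\nu):=|z|^2\sigma^2J/2.\tag{B.1}
$$
Taylor's formula and $r\ge0$ give
$$
0\le\omega_x(r)=(r-1)^2x^2\int_0^1(1-s)e^{-x(1-s+sr)}ds\le(r-1)^2\int_0^xye^{-y}dy\le(r-1)^2.
$$
It therefore suffices to show that $\mathbb E_\nu\operatorname{Var}R_\nu\le\varepsilon(\pi)$.

Let
$$
A:=\mathbb E\|\nabla^2f\|_F^2,\qquad B:=\mathbb E[\nabla f^{\mathsf T}\nabla^2f\,\nabla f],\qquad V:=\operatorname{Var}|\nabla f|^2 ,
$$
where all functions are evaluated at $X$. Since $\psi_\nu=e^{zf}$, we have
$$
\nabla^2\psi_\nu=z\big(\nabla^2f+z\nabla f\,\nabla f^{\mathsf T}\big)\psi_\nu ,
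$$
which is square integrable by hypothesis. Plancherel's theorem and $z+\bar z=1$ give
$$
\mathbb E|\Xi_\nu|^4=\int\|\nabla^2\psi_\nu\|_F^2\,dx=|z|^2(A+B)+|z|^4(V+J^2).\tag{B.2}
$$
Hence $\operatorname{Var}R_\nu=(|z|^{-2}(A+B)+V)/J^2$. Since $\mathbb E_\nu|z|^{-2}=2$,
$$
\mathbb E_\nu\operatorname{Var}R_\nu=\frac{2A+2B+V}{J^2}.
$$

It remains to show that $B\le A$. We also have $\mathbb E|\Xi_\nu|^4=\|\Delta\psi_\nu\|_2^2$, where $\Delta\psi_\nu=z(\Delta f+z|\nabla f|^2)\psi_\nu$. Comparing with (B.2) gives
$$
\mathbb E(\Delta f)^2+\mathbb E\big[|\nabla f|^2\Delta f\big]=A+B .
$$
The $C^1$ vector field $\pi|\nabla f|^2\nabla f$ and its divergence are both integrable. The divergence therefore integrates to zero, which says that
$$
\mathbb E|\nabla f|^4+\mathbb E\big[|\nabla f|^2\Delta f\big]=-2B .
$$
Adding the last two displays gives $A-B=\mathbb E(\Delta f+|\nabla f|^2)^2\ge0$. ∎

## Appendix C. Proof of Theorem 3.9

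All four statements are invariant under dilations of the targets. We may therefore assume that $J=4$, so that $\|\psi\|_2=\|\nabla\psi\|_2=1$. Put $q:=1+\nu^2$, so that $R_\nu=|\Xi_\nu|^2/q$. For fixed $\nu$, let $(S_\nu)$ denote the statement that $R_\nu\to1$ in probability.

For nonnegative variables of mean 1, convergence to 1 in probability is equivalent to convergence in $L^1$. In particular, (C1) is equivalent to
$$
\|w\|_1\to0,\qquad w:=|\nabla\psi|^2-\psi^2 .
$$
Condition (C2) is $(S_0)$. The theorem follows from the next two lemmas.

**Lemma C.1.** *Each of statements 1, 2 and 3 holds if and only if $(S_\nu)$ holds for every $\nu$.*

*Proof.* Fix $\ell>0$. Put $\sigma=\ell/2$ and $D:=\log[\pi(X+\sigma Z)/\pi(X)]\in[-\infty,\infty)$. As in Lemma A.2,
$$
H(\nu):=\mathbb E\,e^{-\sigma^2|\Xi_\nu|^2/2}=\mathbb E\int\pi(x+\sigma Z)^z\,\pi(x)^{\bar z}\,dx=\mathbb E\,e^{zD}.
$$
For $p,p'>0$ we have $\sqrt{pp'}\,|\log(p/p')|\le|p-p'|$. Differentiating under the integral then gives $|H'(\nu)|\le1$, for every $d$.

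Assume statement 1 at this $\ell$. The functions
$$
\nu\mapsto H(\nu)-e^{-q\ell^2/8}=\mathbb E\,\omega_{x(\nu)}(R_\nu)
$$
are nonnegative and Lipschitz, uniformly in $d$. Their Cauchy averages tend to zero by (B.1), which holds for all $\pi\in\mathcal P_d$. They therefore tend to zero at every $\nu$. For $x>0$, the function $\omega_x$ is strictly convex with minimum $\omega_x(1)=0$. So $(S_\nu)$ holds for every $\nu$.

Conversely, assume every $(S_\nu)$. Then $H(\nu)\to e^{-q\ell^2/8}$ for all $\nu$ and $\ell$. Dominated convergence gives $a(\ell/2)\to2\Phi(-\ell/2)$ for all $\ell$. These functions decrease from 1 to 0, as does their continuous limit, so the convergence is uniform. This is statement 2.

Next, $e^{-q\ell^2/8}=\mathbb E\,e^{zN}$ for $N\sim\mathcal N(-\ell^2/2,\ell^2)$. By Lévy's continuity theorem, the finite measures $e^{y/2}\mathbb P(D\in dy)$ on $\mathbb R$ converge weakly to $e^{y/2}\mathbb P(N\in dy)$. Hence the law of $D$ converges vaguely to that of $N$. The limit is a probability measure, so statement 3 follows.

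Finally, statement 2 implies statement 1. So does statement 3, because $a(\sigma)=\mathbb E[1\wedge e^D]$. ∎

**Lemma C.2.** *$(S_\nu)$ holds for every $\nu$ if and only if $(S_0)$ holds and $\|w\|_1\to0$.*

*Proof.* Equip complex $H^1$ with the norm $\|\eta\|_{H^1}^2=\|\eta\|_2^2+\|\nabla\eta\|_2^2$, and define
$$
\Lambda_\nu(\eta):=\int\big(\nabla\psi_\nu\cdot\nabla\bar\eta-q\,\psi_\nu\bar\eta\big)dx .
$$
By Plancherel's theorem, its dual norm satisfies
$$
\|\Lambda_\nu\|^2=\mathbb E\,\frac{(|\Xi_\nu|^2-q)^2}{1+|\Xi_\nu|^2}\le q^2\,\mathbb E|R_\nu-1| .
$$
Thus $(S_\nu)$ is equivalent to $\|\Lambda_\nu\|\to0$.

Let $u\in H^1$ satisfy $|u|\le M\psi$. Put $\chi:=u/\psi$ on $\{\psi>0\}$ and $\chi:=0$ elsewhere. Approximating by $(\psi+\delta)^{\pm i\nu}u$, as in Lemma A.2, shows that $\psi^{\pm i\nu}u\in H^1$, with gradient $\psi^{\pm i\nu}(\nabla u\pm i\nu\chi\nabla\psi)$. In particular,
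$$
\|\psi^{\pm i\nu}u\|_{H^1}\le\|u\|_{H^1}+|\nu|M.\tag{C.1}
$$
Using (A.1) and $q=(1+i\nu)(1-i\nu)$, we obtain the identity
$$
\Lambda_\nu(\psi^{i\nu}u)=(1+i\nu)\Big(\Lambda_0(u)-i\nu\int\bar\chi\,w\,dx\Big).\tag{C.2}
$$

*Necessity.* Assume $(S_0)$ and $(S_1)$. Let $\tilde\psi$ be the projection of $\psi$ onto the frequencies $|\xi|\le2$, and put $b:=|\nabla\tilde\psi|$. Then $\|b\|_2\le1$ and $\|\nabla b\|_2\le\|\nabla^2\tilde\psi\|_2\le2$. Since $|\Xi_0|^2\to1$ in $L^1$,
$$
\big\|b-|\nabla\psi|\big\|_2^2\le\mathbb E\big[|\Xi_0|^2;\,|\Xi_0|>2\big]\to0.\tag{C.3}
$$

The function $(r,s)\mapsto r(s-r)/(s+r)$, set to zero at the origin, is Lipschitz on $[0,\infty)^2$. Hence
$$
u:=\psi\,\frac{b-\psi}{b+\psi}
$$
is bounded in $H^1$ uniformly in $d$, and $|u|\le\psi$. By (C.1) and (C.2) with $\nu=1$, we get $\int\chi w\,dx\to0$. On the other hand, (C.3) gives
$$
\int\chi w\,dx=\int\chi\,(b^2-\psi^2)\,dx+o(1)=\int_{\{\psi>0\}}(b-\psi)^2dx+o(1).
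$$
Using (C.3) again, and $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$, we conclude that $\||\nabla\psi|-\psi\|_2\to0$. Hence $\|w\|_1\to0$.

*Sufficiency.* Assume that $\|\Lambda_0\|\to0$ and $\|w\|_1\to0$. Fix $\nu$ and $M>0$, and let $\|\eta\|_{H^1}\le1$. Let $\eta_M(x)$ be the projection of $\eta(x)$ onto the closed disc in $\mathbb C$ with centre 0 and radius $M\psi(x)$. This projection is 1-Lipschitz in the point and in the radius. So $\eta_M\in H^1$ and $|\nabla\eta_M|\le|\nabla\eta|+M|\nabla\psi|$.

Apply (C.2) to $u=\psi^{-i\nu}\eta_M$, and bound the norm of $u$ by (C.1). This gives
$$
|\Lambda_\nu(\eta_M)|\le\sqrt q\,\Big((1+M+|\nu|M)\|\Lambda_0\|+|\nu|M\|w\|_1\Big).
$$

The difference $\eta-\eta_M$ and its gradient vanish almost everywhere outside $E:=\{|\eta|>M\psi\}$. On $E$ they are bounded by $|\eta|$ and by $2|\nabla\eta|+M|\nabla\psi|$, respectively. Moreover,
$$
\int_E\psi^2dx\le M^{-2},\qquad \int_E|\nabla\psi|^2dx\le\gamma^2:=M^{-2}+\|w\|_1 .
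$$
Since $|\nabla\psi_\nu|=\sqrt q\,|\nabla\psi|$, the Cauchy–Schwarz inequality gives
$$
|\Lambda_\nu(\eta-\eta_M)|\le\sqrt q\,(2\gamma+M\gamma^2)+q/M .
$$
Both bounds are uniform in $\eta$. Therefore $\limsup_d\|\Lambda_\nu\|\le(3\sqrt q+q)/M$. Letting $M\to\infty$ proves $(S_\nu)$. ∎

## Appendix D. Proofs for Section 4.2

*Proof of Theorem 4.4.* By Bochner's theorem, $g(y)=\int e^{z(\nu)y}\kappa(d\nu)$ for some finite positive measure $\kappa$. Since $\mathbb E\,e^{D/2}\le1$, Fubini's theorem applies. It is thus enough to show that $\mathbb E\,e^{zD}\ge\mathbb E\,e^{zN}$ for each $\nu$.

The function $u:=\rho^z$ is a unit vector in $L^2(\mu)$, and $\mathbb E\,e^{zD}=\langle Q_tu,u\rangle$. By the spectral theorem, this equals $\int e^{-t\lambda}m(d\lambda)$, where $m$ is a probability measure on $[0,\infty)$ with mean $\mathcal E(u)$.

The map $r\mapsto r^{1+i\nu}$ is Lipschitz on $[0,\infty)$ with constant $\sqrt{1+\nu^2}$. By the definition of $\mathcal E$, it follows that $\mathcal E(u)\le(1+\nu^2)\mathcal E(\sqrt\rho)$. Jensen's inequality now gives
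$$
\mathbb E\,e^{zD}\ge e^{-t\mathcal E(u)}\ge e^{-(1+\nu^2)\tau^2/8}=\mathbb E\,e^{zN}.\qquad∎
$$

*Calculation for Example 4.5(b).* Let $U,U'$ be independent copies of the multiplicative noise, which has mean 1. In stationarity the current noise is size-biased and independent of $X$. Given $D=y$, the acceptance probability is therefore
$$
g(y)=\mathbb E[U\wedge U'e^y]=\mathbb E_\nu\big[e^{zy}\,|\mathbb E\,U^z|^2\big],
$$
by Lemma A.1. This has the form required in Theorem 4.4, for any noise distribution. For log-normal noise, $|\mathbb E\,U^z|^2=e^{-(1+\nu^2)s^2/4}$. Craig's formula then gives the stated bound.

*Calculation for Example 4.5(d).* Let $\nu_1,\nu_2$ be independent Cauchy variables. Put $\zeta=(z(\nu_1),z(\nu_2))^{\mathsf T}$ and $u:=e^{\zeta_1f_1+\zeta_2f_2}$. Then $\|u\|_2=1$ and $\|\nabla u\|_2^2=\zeta^{\mathsf T}G\bar\zeta$.

Applying Lemma A.1 to each test shows that the acceptance rate is $\mathbb E\int u(x+\sigma Z)\overline{u(x)}\,dx$. By Plancherel's theorem and Jensen's inequality, this is at least $\mathbb E\exp(-\sigma^2\zeta^{\mathsf T}G\bar\zeta/2)$. Since $\bar\zeta=\mathbf 1-\zeta$, the last expression equals $\mathbb E\,e^{\zeta_1N_1+\zeta_2N_2}$. By Lemma A.1, this is $\mathbb E[(1\wedge e^{N_1})(1\wedge e^{N_2})]$.

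## Appendix E. Proof of Proposition 4.6

Put $\theta:=e^{-c}$, $\sigma=\ell/d$ and $\chi(\ell):=2\Phi(-\ell/2)$. Assume that $\theta\le1/2$ and $d\ge4$.

*The limit as $d\to\infty$.* The variable $U:=-d\log|X|$ has density $e^{-u}/(1-\theta)$ on $[0,c]$. If $\ell_d\to\ell>0$, then $d\log(|X+\ell_dZ/d|/|X|)$ converges in law, jointly with $U$, to an independent variable $T\sim\mathcal N(\ell^2/2,\ell^2)$. Since $|Z|^2/d\to1$ in $L^1$,
$$
a(\ell_d/d)\to A_c(\ell):=\mathbb P(0\le U-T\le c),\qquad d\cdot\mathrm{ESJD}(\ell_d/d)\to\ell^2A_c(\ell).
$$
The density $p$ of $T$ satisfies $p(-t)=e^{-t}p(t)$. Integrating over $U$ therefore gives
$$
(1-\theta)A_c(\ell)=2\,\mathbb P(-c<T<0)-2\theta\,\mathbb P(0<T<c)=(1+\theta)\chi(\ell)-2\theta+r_c(\ell),\tag{E.1}
$$
where
$$
r_c(\ell):=2\theta\,\Phi(\ell/2-c/\ell)-2\Phi(-\ell/2-c/\ell).
$$
As $c\to\infty$, both $r_c$ and $r_c'$ are $o(\theta)$, uniformly on compact subsets of $(0,\infty)$.

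*Localizing the maximizers.* The intersection of two unit balls with centres at distance $|v|\le2$ lies in a ball of radius $(1-|v|^2/4)^{1/2}$. Hence $O(v)\le2e^{-d|v|^2/8}$ for all $v$, and
$$
d\cdot\mathrm{ESJD}(\ell/d)\le2\ell^2\Big(1+\frac{\ell^2}{4d}\Big)^{-d/2-1}\le\frac{2\ell^2}{(1+\ell^2/16)^2}.
$$
The right side does not depend on $d$ or $c$, and it vanishes as $\ell\to0$ and as $\ell\to\infty$. So $\hat\sigma_d$ exists, $d\hat\sigma_d$ stays in a compact subset of $(0,\infty)$, and each limit point $\hat\ell_c$ maximizes $\ell^2A_c(\ell)$. The same bound and (E.1) show that all such maximizers tend to $\ell_*$ as $c\to\infty$.

*The first-order condition.* Put $F:=2\chi+\ell\chi'$. Then $F(\ell_*)=0$ and $F'=(3-\ell^2/4)\chi'$, which is nonzero at $\ell_*$. By (E.1), the condition $(\ell^2A_c)'=0$ at $\hat\ell_c$ reads $F(\hat\ell_c)=4\theta+o(\theta)$. Hence
$$
\chi(\hat\ell_c)=\alpha_*+\frac{4\theta}{3-\ell_*^2/4}+o(\theta).
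$$
Equation (E.1) also gives $A_c=\chi-2\theta(1-\chi)+o(\theta)$. Therefore, uniformly over the maximizers,
$$
A_c(\hat\ell_c)=\alpha_*+\Big(\frac4{3-\ell_*^2/4}-2(1-\alpha_*)\Big)\theta+o(\theta).
$$
The first term in the parentheses exceeds 2.5, and the second is less than 1.6. For large $c$, every limit point of $a(\hat\sigma_d)$ is thus at least $\alpha_*+\theta/2$. ∎
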